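# How Steep Can the Surrogate Be? Sharp Lipschitz and Confidence Bounds for Bayesian Optimization with Continuous Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust Bayesian optimization penalizes each action by the Lipschitz constant of the fitted surrogate with respect to the context. We ask how large observation noise can make this constant. For a Matérn kernel of smoothness $\nu>1$, the known bound after $T$ rounds is $\tilde O(T^{d/(4\nu+2d)})$, where $d=d_x+d_c$ is the sum of the action and context dimensions. We show that if the context distributions are mixtures of a fixed number of arbitrary regimes, the context dimension disappears from the exponent. The posterior mean has Lipschitz constant $\tilde O(T^{d_x/(4\nu+2d_x)})$ for every adaptive learner, and the usual confidence bands hold with a multiplier of the same order. Both rates are attained with two regimes at Wasserstein distance at most $T^{-1/2}$. As an application, we improve the regret bounds of the robust algorithm and remove the covering number from its data-driven analysis.

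## 1 INTRODUCTION

Bayesian Optimization (BO) fits a surrogate to noisy evaluations of an unknown function $f$ and uses it to choose the next evaluation. In many applications the outcome depends on both the learner's action $x$ and a context $c$ drawn by the environment. A learner who knows the context distribution only up to Wasserstein distance $\varepsilon$ from a forecast $\hat{\mathcal P}$ may aim at
$$\max_{x}\ \inf_{\mathcal Q:\,d_W(\mathcal Q,\hat{\mathcal P})\le\varepsilon}\ \mathbb E_{c\sim\mathcal Q}[f(x,c)].$$
The WDRBO algorithm of Micheli, Balta, Tsiamis and Lygeros (2025) replaces the inner problem by a Lipschitz penalty:
$$x_t\in\arg\max_x\ \mathbb E_{c\sim\hat{\mathcal P}_t}[\mathrm{UCB}_t(x,c)]-\varepsilon_tL_t(x).\tag{1}$$
Here $\mathrm{UCB}_t=\mu_{t-1}+\beta\sigma_{t-1}$ is the upper confidence bound, and $L_t(x)$ is the Lipschitz constant of $\mathrm{UCB}_t(x,\cdot)$.

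The slope of the surrogate thus sets the price of robustness. Micheli et al. bound it by a multiple of $\sqrt{\gamma_T}$, where $\gamma_T$ is the maximum information gain on the joint action–context space. That argument would apply unchanged if the learner chose the contexts too. In this work we determine how steep the surrogate can be when only the actions are chosen.

Our contributions concern Matérn kernels:

- **Upper bound.** If the context distributions are mixtures of $S$ regimes, the slope and the confidence multiplier are $\tilde O(\sqrt S\,T^{d_x/(4\nu+2d_x)})$. The estimator is unchanged, and no density, support or exploration condition is needed. This is the main result.
- **Lower bound.** The exponent is exact for every fixed $S\ge2$. If $S$ may grow with $T$, the context dimension returns.
- **Regret.** Both terms in the regret bound for (1) improve polynomially. In the data-driven setting, a suitable regularization gives sublinear regret for all $\nu>1$ and all dimensions.

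Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the upper bounds, Section 5 gives the matching example, and Section 6 concludes. Proofs are in the Appendix.

## 2 RELATED WORK

Distributionally robust BO was introduced by Kirschner et al. (2020). Huang et al. (2024) treated continuous contexts by density estimation. The Lipschitz bound studied here is Lemma 3 of Micheli et al. (2025), and it is reused by Ramazyan and Derkach (2026). It rests on the self-normalized inequality of Abbasi-Yadkori (2013), which also gives the multiplier $\beta=O(\sqrt{\gamma_T})$. Whitehouse et al. (2023) combine that inequality with growing regularization.

Vakili et al. (2021) asked whether the factor $\sqrt{\gamma_T}$ is necessary. Lattimore (2023) and Hu and Simchi-Levi (2026) showed that it is for specially constructed kernels, and the latter leave the Matérn case open. Our lower bound uses their mechanism, in which many nuisance parameters bias a single slope. The same effect is familiar from panel data (Nickell, 1981).

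The closest precedent for our upper bound is Lin et al. (2023). They study linear models with $k$ adaptive coordinates and i.i.d. remaining coordinates, and show that the error in the adaptive block scales with $k$. They require well-conditioned covariates and a sample size at least quadratic in the dimension. In our setting the features depend jointly on action and context, and the effective dimension can far exceed $\sqrt T$. Our proof is different.

## 3 PROBLEM FORMULATION

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal C=[0,1]^{d_c}$ with $d_x,d_c\ge1$, and write $z=(x,c)$. In round $t$ the learner chooses $x_t$, then observes $c_t$ and $y_t=f(x_t,c_t)+\eta_t$.

### 3.1 Context Regimes

**Assumption 1.** There are fixed distributions $\mathcal P_1,\dots,\mathcal P_S$ on $\mathcal C$. In round $t$, the action $x_t$ and a regime $j_t$ are chosen from the history by arbitrary, possibly randomized, rules. Given the history and $(x_t,j_t)$, the context $c_t$ has law $\mathcal P_{j_t}$. Given all of these, $\eta_t$ is zero-mean and $R$-sub-Gaussian.

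The learner need not know the distributions $\mathcal P_j$ or observe $j_t$. The case $S=1$ gives i.i.d. contexts. By drawing the mixture component first, the assumption covers any sequence of context distributions $\mathcal P_t^*$ in the convex hull of $\mathcal P_1,\dots,\mathcal P_S$. Examples include $S-1$ change points and hidden Markov contexts with $S$ states.

### 3.2 Kernel and Surrogate Model

We write the Matérn kernel of smoothness $\nu>1$ as a Gaussian scale mixture,
$$k(z,z')=\int_0^\infty e^{-s\|z-z'\|^2}\varpi(ds),\qquad \varpi(ds)=\frac{s_0^\nu}{\Gamma(\nu)}s^{-\nu-1}e^{-s_0/s}\,ds,\tag{2}$$
where $s_0>0$ sets the lengthscale. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R^d$, let $\phi(z)=k(\cdot,z)$, and assume $\|f\|\le B$. By (2), $\|\phi(z)-\phi(z')\|\le L\|z-z'\|$ with $L^2=2s_0/(\nu-1)$.

Let $\Phi_t:\mathcal H\to\mathbb R^t$ have rows $\phi(z_1),\dots,\phi(z_t)$. The surrogate is
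$$A_t=\lambda I+\Phi_t^\top\Phi_t,\qquad \mu_t=A_t^{-1}\Phi_t^\top y_{1:t},\qquad\sigma_t(z)=\|A_t^{-1/2}\phi(z)\|.$$
We write $\mathrm{Lip}_c(g)$ for the supremum over $x$ of the Lipschitz constant of $g(x,\cdot)$.

Throughout, $T\ge3$, $1\le\lambda\le T$, $S\le T$ and $0<\delta<1$. We set
$$\alpha_n=\frac n{2\nu+n},\qquad N_T=(T/\lambda)^{\alpha_{d_x}},\qquad\Lambda=\log(T/\delta).$$
The information gain $\gamma_T=\sup\log\det(I+\lambda^{-1}\Phi_T\Phi_T^\top)$ is $\tilde O((T/\lambda)^{\alpha_d})$, and this exponent is sharp (see Janz et al., 2026). Thus $N_T$ is the corresponding rate for the action space alone.

## 4 LIPSCHITZ AND CONFIDENCE BOUNDS

We first bound the error in one linear functional, such as a function value or a derivative.

**Theorem 1 (Fixed functional).** *There are constants $C,\kappa$, depending only on $\nu,s_0,d_x$, with the following property. Under Assumption 1, for each fixed $\ell\in\mathcal H$, with probability at least $1-\delta$, for all $t\le T$,*
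$$|\langle\ell,\mu_t-f\rangle|\le\Big(\sqrt\lambda B+CR\sqrt{SN_T}\,\Lambda^\kappa\Big)\|A_t^{-1/2}\ell\|.$$

Even the constants are independent of $d_c$. The same proof covers the product of a Matérn kernel on $\mathcal X$ with any continuous kernel on $\mathcal C$ bounded by one.

The idea is simplest with finitely many actions. The learner then decides only how many i.i.d. contexts to read for each action and regime, and a union bound over these counts suffices. With continuous actions, a grid fine enough for direct rounding has too many points. We instead expand the regression weights as a power series in the local coordinates of the actions and round at random, so that a long truncation of the series is preserved in expectation.

**Theorem 2 (Bands and slope).** *Under Assumption 1, let*
$$\beta=\sqrt\lambda B+CR\sqrt{SN_T}\,\Lambda^\kappa,\tag{3}$$
*for a sufficiently large $C$ that may now depend on $d_c$. With probability at least $1-\delta$, for all $t\le T$:*

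*(i) $|\mu_t(z)-f(z)|\le\beta\sigma_t(z)$ for all $z\in\mathcal X\times\mathcal C$;*

*(ii) $\mu_t$ and $\mu_t+\beta\sigma_t$ are Lipschitz on $\mathcal X\times\mathcal C$ with constant at most $(\sqrt d+2)L\beta/\sqrt\lambda$.*

For example, with $\nu=5/2$, $d_x=1$, $d_c=9$ and $\lambda=1$, both bounds drop from $T^{1/3}$ to $T^{1/12}$, up to logarithms.

### 4.1 General WDRBO

Here the contexts are independent with laws $\mathcal P_t^*$. The learner receives centers $\hat{\mathcal P}_t$ and deterministic radii $\varepsilon_t\ge d_W(\mathcal P_t^*,\hat{\mathcal P}_t)$, where $d_W$ is the 1-Wasserstein distance. The regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\Big(\max_x\mathbb E_{\mathcal P_t^*}f(x,\cdot)-\mathbb E_{\mathcal P_t^*}f(x_t,\cdot)\Big).$$

**Corollary 3.** *Suppose all $\mathcal P_t^*$ lie in the convex hull of $S$ distributions. Rule (1), with $\beta$ from (3) and $\delta=1/T$, satisfies*
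$$\mathbb E\,\mathrm{Reg}_T=\tilde O\Big(\beta\sqrt{T(T/\lambda)^{\alpha_d}}+\frac\beta{\sqrt\lambda}\sum_{t\le T}\varepsilon_t\Big).\tag{4}$$

For fixed $S$ and $\lambda=1$, this improves both terms of the bound of Micheli et al. by the factor $T^{(\alpha_d-\alpha_{d_x})/2}$. The first term is now sublinear when $d_xd<4\nu^2$, compared with $d<2\nu$ before. For $\nu=5/2$ and $d_x=1$, this allows 23 context dimensions instead of 3.

### 4.2 Data-Driven WDRBO

Now the contexts are i.i.d., and $\hat{\mathcal P}_t$ is the empirical law of $c_1,\dots,c_{t-1}$. The first action is arbitrary.

**Corollary 4.** *Bound (4) holds with $S=1$ for arbitrary deterministic radii $\varepsilon_t\ge0$. In particular, for $\varepsilon_t=O(t^{-1/2})$ and $\lambda=T^{d_x/(2\nu+2d_x)}$,*
$$\mathbb E\,\mathrm{Reg}_T=\tilde O\Big(T^{\,1-\frac{\nu}{2\nu+d}\cdot\frac{2\nu+d_x}{2\nu+2d_x}}\Big).$$

Micheli et al. ask whether the smoothness restrictions that come from their covering number and information gain are fundamental. For Matérn kernels with $\nu>1$, they are not. Both corollaries concern rule (1), and we do not claim that its regret is minimax optimal.

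## 5 A MATCHING EXAMPLE

Consider one step of successive halving. The learner samples $N$ actions equally often, compares them in pairs, and spends the rest of the budget on the winners. Between the two batches the context moves slightly.

If $f=0$, the winners tend to do worse in the second batch, because they won by luck. The surrogate attributes this decline to the change of context. The $N/2$ pairs push the fitted slope in the same direction.

**Theorem 5 (Lower bound).** *Let $f=0$, let the noise be i.i.d. $\mathcal N(0,R^2)$, and let $T/\lambda\ge C$, where $C$ depends on $\nu,s_0,d_x,d_c$. In each case below there are a two-batch learner and a deterministic context sequence such that, with probability at least $1-C/N_*$,*
$$\mathrm{Lip}_c(\mu_T)\ge\frac RC\sqrt{\frac{N_*}\lambda},\qquad\sup_{z\in\mathcal X\times\mathcal C}\frac{|\mu_T(z)-f(z)|}{\sigma_T(z)}\ge\frac RC\sqrt{N_*}.$$

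*(a) The contexts take $2J$ values, for any given integer $1\le J\le(T/\lambda)^{(d_c-1)/(2\nu+d-1)}$, and $N_*=J^{1-\alpha_{d_x}}N_T$. For $J=1$ the context changes once, by at most $\sqrt{\lambda/T}$.*

*(b) The context is constant, $d_x\ge2$, and $N_*=(T/\lambda)^{\alpha_{d_x-1}}$.*

A deterministic sequence with $2J$ values satisfies Assumption 1 with $S=2J$. Combining the case $J=1$ with Theorem 2 answers our question.

**Corollary 6 (Exact exponent).** *Fix $S\ge2$, $B\ge0$, $R>0$ and $\delta$, and let $\lambda=1$. Among bounds that hold with probability $1-\delta$ for every instance of Assumption 1, the smallest bound on $\mathrm{Lip}_c(\mu_T)$ and the smallest confidence multiplier are both*
$$\tilde\Theta\big(T^{d_x/(4\nu+2d_x)}\big).$$
*For $\lambda=T^b$ with $0\le b\le1$, the worst-case slope is at most polylogarithmic if and only if $b\ge d_x/(2\nu+2d_x)$.*

The table collects the bounds for $\lambda=1$, up to logarithms.

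| Contexts | Lower bound | Upper bound |
|---|---|---|
| i.i.d., $d_x\ge2$ | $T^{\alpha_{d_x-1}/2}$ | $T^{\alpha_{d_x}/2}$ |
| Fixed $S\ge2$ | $T^{\alpha_{d_x}/2}$ | $T^{\alpha_{d_x}/2}$ |
| Unrestricted | $T^{\alpha_{d-1}/2}$ | $T^{\alpha_d/2}$ (known) |

## 6 CONCLUSIONS AND FUTURE WORK

With a fixed number $S\ge2$ of context regimes, the worst-case slope and confidence multiplier of the Matérn posterior mean are governed by the action space alone.

Three gaps remain. The exponents for i.i.d. contexts and for unrestricted contexts are located only to within one dimension. For growing $S$, the bounds differ by $S^{\alpha_{d_x}/2}$. Finally, our power of the logarithm is large, so (3) describes a rate and is not a practical tuning rule. Note also that the lower bound concerns the posterior mean rather than all estimators, and that its contexts depend on the horizon.

---

# Supplementary Materials

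The constant $C$ may change from line to line. Through Section B.2 it depends only on $\nu,s_0,d_x$. We put $K=\lceil\log_2T\rceil$ and fix a number of rounds $n\le T$. A union bound over the rounds gives $\|\eta\|\le CR\sqrt{T\Lambda}$ with probability at least $1-\delta$.

## A BACKGROUND AND AUXILIARY LEMMAS

Let $q=\lceil\nu+d_x/2\rceil$ and $p=(q+1)^{d_x}$. Assign boundaries so that the dyadic cubes of each side length partition $\mathcal X$.

For a dyadic cube $Q$ of side $h_Q$, let $x_1^Q,\dots,x_p^Q$ be the equispaced tensor grid in its closure $\bar Q$. Let $v^Q(x)\in\mathbb R^p$ be the vector of Lagrange basis polynomials, so that $\|v^Q(x)\|\le C$ on $\bar Q$. Define the interpolant and its remainder by
$$\phi^Q(x,c)=\sum_lv_l^Q(x)\phi(x_l^Q,c),\qquad e^Q=\phi-\phi^Q.$$

**Lemma 7 (Interpolation in the action).** *Let $(Q_t)$ be a finite list of dyadic cubes of side $h$, each appearing at most $b$ times. For any $x_t\in\bar Q_t$ and any $c_t$, the operator with rows $e_t=e^{Q_t}(x_t,c_t)$ has squared norm at most $Cbh^{2\nu}$.*

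*Proof.* We have $e_t=\int\phi(x,c_t)\,\rho_t(dx)$ for a signed measure $\rho_t$ on $\bar Q_t$. This measure has total variation at most $C$ and annihilates polynomials of degree at most $q$.

The derivatives of $e^{-s\|x-x'\|^2}$ of order $q+1$ in each variable are bounded by $Cs^{q+1}e^{-s\|x-x'\|^2/2}$. Taylor's theorem in each variable, together with the trivial bound, gives
$$\Big|\iint e^{-s\|x-x'\|^2}\rho_t(dx)\rho_{t'}(dx')\Big|\le C\min\{1,(sh^2)^{q+1}\}\,e^{-s\,\mathrm{dist}(Q_t,Q_{t'})^2/2}.$$
The last factor sums over $t'$ to at most $Cb\max\{1,(sh^2)^{-d_x/2}\}$. The context factor in (2) has modulus at most one. Hence
$$\sum_{t'}|\langle e_t,e_{t'}\rangle|\le Cb\int_0^\infty\min\{1,(sh^2)^{q+1-d_x/2}\}\,s^{-\nu-1}ds\le Cbh^{2\nu}.$$
The norm of the Gram matrix is at most its largest absolute row sum. ∎

The next lemma is a standard operator Chernoff bound. The dimension is removed as in Minsker (2017).

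**Lemma 8.** *Let $X_1,\dots,X_n$ be adapted positive operators on a separable Hilbert space, with rank at most $p$ and norm at most $b$. Let $\bar X_t$ be the conditional mean of $X_t$ given the past. With probability at least $1-\delta$,*
$$\sum X_t\preceq2\sum\bar X_t+Cb\Lambda I,\qquad\sum\bar X_t\preceq2\sum X_t+Cb\Lambda I.$$

*Proof.* Take $b=1$, and first assume finite dimension. For a fixed symmetric $M$ and a random symmetric $X$, Tropp (2011) gives
$$\mathbb E\operatorname{tr}e^{M+X}\le\operatorname{tr}\exp(M+\log\mathbb Ee^X).$$
Apply this round by round, using $e^{X_t}\preceq I+2X_t$ and $e^{-X_t}\preceq I-X_t/2$. It yields $\mathbb E\operatorname{tr}(e^D-I)\le0$ for both $D=\sum(X_t-2\bar X_t)$ and $D=\sum(\bar X_t/2-X_t)$.

Therefore $\mathbb E\operatorname{tr}(e^D-I-D)\le2pT$, and for $u>0$,
$$\mathbb P(\lambda_{\max}(D)>u)\le\frac{2pT}{e^u-1-u}.$$
This bound is independent of the dimension, so it passes to the limit along increasing finite-dimensional compressions. Take $u=C\Lambda$. ∎

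We also need to enclose a stream of vectors, online, in a few ellipsoids that are not too large on average. The construction combines layering (Auer, 2002) with determinant doubling (Abbasi-Yadkori et al., 2011).

**Lemma 9 (Online ellipsoids).** *Let $v_1,\dots,v_{n'}\in\mathbb R^p$ with $n'\le T$ and $\|v_t\|\le C$. There are matrices $\Sigma_t\succ0$, each depending only on $v_1,\dots,v_t$, such that:*

*(i) $v_t^\top\Sigma_t^{-1}v_t\le2$ and $\|\Sigma_t\|\le C\Lambda$;*

*(ii) $\sum_t\Sigma_t\preceq C\Lambda^2\sum_tv_tv_t^\top+(n'/T)I$;*

*(iii) at most $C\Lambda^2$ distinct matrices occur, each of the form $T^{-1}I+2^{-m}\sum_{t\in E}v_tv_t^\top$ for some index set $E$ and some $0\le m\le K$.*

*Proof.* Keep matrices $M_0,\dots,M_K$, initially equal to $T^{-1}I$. In round $t$, add $2^{-m}v_tv_t^\top$ to every $M_m$ for which $v_t^\top M_m^{-1}v_t>1$.

Each update raises $\log\det M_m$ by at least $2^{-m}\log2$, and the total increase is at most $C\Lambda$. So $M_m$ is updated at most $C2^m\Lambda$ times, and $\|M_m\|\le C\Lambda$.

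After the updates of round $t$, let $m_t$ be the largest $m$ with $v_t^\top M_m^{-1}v_t\le1$. The index $m=0$ always qualifies, by the Sherman–Morrison formula. Let $\Sigma_t$ be the earliest value of $M_{m_t}$ that has the same $\lfloor\log_2\det\rfloor$ as the current value. Then $\Sigma_t\preceq M_{m_t}\preceq2\Sigma_t$, which gives (i). Each of the $K+1$ layers supplies at most $C\Lambda$ values, which gives (iii).

If $m_t=m<K$, then $M_{m+1}$ was updated in round $t$. Hence at most $C2^m\Lambda$ rounds have $m_t=m$. The same holds for $m=K$, since $2^K\ge T$. In each such round,
$$\Sigma_t\preceq T^{-1}I+2^{-m}\sum_{t'}v_{t'}v_{t'}^\top.$$
Summing over rounds and layers gives (ii). ∎

## B MAIN PROOFS

### B.1 Concentration for symmetric weights

A *labelling of size $M$* is a sequence $a_t$ in a fixed finite set $\mathcal A$ such that:

- $a_t$ is chosen before $c_t$ is drawn;
- $a_t$ determines $j_t$;
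- at most $M$ distinct labels occur in any run.

A measurable rule that maps lists $(a_t,c_t)_{t\le n}$ to vectors $w\in\mathbb R^n$ is *symmetric* if permuting the list permutes the coordinates of $w$ in the same way. We use the convention $0/0=0$.

**Lemma 10.** *For a labelling of size $M$ and a symmetric rule $w$,*
$$\mathbb E\exp\Big(\frac{\langle w,\eta\rangle^2}{4R^2\|w\|^2}\Big)\le\sqrt2\,\big(|\mathcal A|(T+1)\big)^M.$$

*Proof.* We use the stack construction of bandit theory (Lattimore and Szepesvári, 2020, Section 4.6). For each label $a$, draw in advance an independent i.i.d. sequence $c_{a,1},c_{a,2},\dots$ from its regime. If round $t$ is the $i_t$-th round with label $a_t$, give it the context $c_{a_t,i_t}$. Draw every other variable from its conditional law, using fresh randomness. This preserves the law of the run. Moreover, $\eta_t$ remains conditionally sub-Gaussian when all the stacks are revealed at the start.

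Fix a count vector $\mathbf n=(n_a)$ with sum $n$ and at most $M$ nonzero entries. Apply the rule to the list of pairs $(a,c_{a,i})$ with $i\le n_a$. Call the resulting weights $w^{\mathbf n}_{a,i}$, and set $w^{\mathbf n}_{a,i}=0$ for $i>n_a$.

Given the stacks, the sum $Z_{\mathbf n}=\sum_tw^{\mathbf n}_{a_t,i_t}\eta_t$ has predictable coefficients. Their squares sum to at most $\|w^{\mathbf n}\|^2$, because no pair $(a,i)$ is used twice. Thus $Z_{\mathbf n}$ is conditionally $R\|w^{\mathbf n}\|$-sub-Gaussian, and
$$\mathbb E\exp\big(Z_{\mathbf n}^2/(4R^2\|w^{\mathbf n}\|^2)\big)\le\sqrt2.$$
For the realized count vector, symmetry gives $Z_{\mathbf n}=\langle w,\eta\rangle$ and $\|w^{\mathbf n}\|=\|w\|$. Sum over the at most $(|\mathcal A|(T+1))^M$ count vectors. ∎

The next lemma is the key step. It lets the weights depend on continuous adaptive parameters, at only a polylogarithmic cost. Let
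$$\mathbb D=\{\rho\in(\mathbb C^p)^n:\|\rho\|_\infty<6\}.$$

**Lemma 11 (Analytic weights).** *Consider a labelling of size $M$ and vectors $r_t\in[-1,1]^p$, each chosen before $c_t$ is drawn. Suppose a measurable rule assigns to each list $(a_t,c_t)_t$ a bounded holomorphic map $G:\mathbb D\to\mathbb C^n$ that is real on real arguments. Suppose also that permuting the list together with the blocks $\rho_t$ permutes the coordinates of $G(\rho)$ in the same way. Write $\|G\|_\infty=\sup_{\rho\in\mathbb D}\|G(\rho)\|_2$. Then, with probability at least $1-\delta$,*
$$|\langle G(r),\eta\rangle|\le CR\,\|G\|_\infty\sqrt{M\Lambda^p(\Lambda+\log|\mathcal A|)}.$$

*Proof.* Expand $G=\sum_mG_m$ into homogeneous polynomials. Cauchy's estimate gives $\|G_m\|\le6^{-m}\|G\|_\infty$ on the unit polydisc. By the polarization formula, the associated symmetric $m$-linear map $\check G_m$ is bounded there by
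$$\frac{m^m}{m!}6^{-m}\|G\|_\infty\le2^{-m}\|G\|_\infty.$$

In round $t$, draw sign vectors $\omega_t^1,\dots,\omega_t^K\in\{-1,1\}^p$, each with mean $r_t$ and with all coordinates independent. Use auxiliary randomness that has no effect on the run. Put $\chi_t=\sum_m\omega_t^m$, which takes at most $(K+1)^p$ values, and define
$$\hat w=\mathbb E\Big[\sum_{m=0}^K\check G_m(\omega^1,\dots,\omega^m)\ \Big|\ \text{run},\,\chi\Big].$$

Given the run and $\chi$, the signs are uniform over all arrangements with the prescribed sums. This law does not involve $r$. Hence $\hat w$ is a symmetric rule for the labelling $(a_t,\chi_t)$, which has size $M'=M(K+1)^p$ and label set $\mathcal A'$ of cardinality $|\mathcal A|(K+1)^p$.

We have $\|\hat w\|\le2\|G\|_\infty$. By multilinearity and independence,
$$\mathbb E[\hat w\mid\text{run}]=G_{\le K}(r):=\sum_{m\le K}G_m(r).$$
Conditional Jensen's inequality and Lemma 10 now give
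$$\mathbb E\exp\Big(\frac{\langle G_{\le K}(r),\eta\rangle^2}{16R^2\|G\|_\infty^2}\Big)\le\sqrt2\,\big(|\mathcal A'|(T+1)\big)^{M'}.$$
Markov's inequality gives the claimed bound for $G_{\le K}(r)$. The remainder satisfies $\|G(r)-G_{\le K}(r)\|\le\|G\|_\infty/T$, and is handled by the bound on $\|\eta\|$. ∎

### B.2 Proof of Theorem 1

Write $\Phi=\Phi_n$, $A=A_n$, $\sigma=\|A^{-1/2}\ell\|$ and $\alpha=\alpha_{d_x}$. For an operator $\Psi$ with $n$ rows, put
$$W(\Psi)=\Psi(\lambda I+\Psi^\top\Psi)^{-1}\ell,\qquad|\Psi|_A=\|\Psi A^{-1/2}\|.$$
Then
$$\langle\ell,\mu_n-f\rangle=-\lambda\langle\ell,A^{-1}f\rangle+\langle W(\Phi),\eta\rangle.$$
The first term has modulus at most $\sqrt\lambda B\sigma$. It remains to prove that
$$|\langle W(\Phi),\eta\rangle|\le CR\sqrt{SN_T}\,\Lambda^\kappa\sigma.\tag{5}$$
Over all $n\le T$, the proof uses at most $CT^2$ events, each of probability at least $1-\delta$. Rescaling $\delta$ accordingly changes $\Lambda$ only by a constant factor.

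**Step 1: stability of the weights.** Allow $\Psi$ to be complex, with transposes taken without conjugation. If $|\Psi-\Phi|_A<1/5$, then $A^{-1/2}(\lambda I+\Psi^\top\Psi)A^{-1/2}$ differs from $I$ by at most $2/5+1/25<1/2$ in norm. So $W$ is holomorphic on this ball and bounded there by $3\sigma$. Cauchy's estimate gives
$$\|W(\Psi)-W(\Psi')\|\le30\sigma\,|\Psi-\Psi'|_A\tag{6}$$
whenever both arguments are within $1/10$ of $\Phi$ in the norm $|\cdot|_A$.

**Step 2: a chain of approximations.** Round $x_t$ to a nearest point $\bar x_t\in T^{-2}\mathbb Z^{d_x}\cap\mathcal X$. This changes $\Phi$ by at most $CT^{-3/2}$ in norm.

Let $n_t(Q)=\#\{t'\le t:\bar x_{t'}\in Q\}$. For $0\le i\le K$, let $Q_t^i$ be the largest dyadic cube that contains $\bar x_t$ and satisfies
$$n_t(Q)\,h_Q^{2\nu}\le\lambda4^{-i}.$$
This is an online version of the partition of Birman and Solomjak (1967). It has the following properties.

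- The cubes are nested: $Q_t^i\subseteq Q_t^{i-1}$.
- All sides are at least $T^{-C}$, so at most $C\Lambda$ side lengths occur.
- At level $i$, a cube $Q$ is used in at most $\lambda4^{-i}h_Q^{-2\nu}$ rounds.
- At level $i$, at most $C4^{i\alpha}N_T$ cubes are used.

For the last property, a used cube is either $\mathcal X$ or a child of a cube with $n_n(Q)h_Q^{2\nu}>\lambda4^{-i}$. There are at most $\min\{h^{-d_x},4^iTh^{2\nu}/\lambda\}$ such parents of side $h$. Summing over dyadic $h$ gives the claim.

Let $\Phi^i$ have rows $\phi^{Q_t^i}(\bar x_t,c_t)$. Applying Lemma 7 to each side length gives
$$|\Phi^i-\Phi|_A\le\lambda^{-1/2}\|\Phi^i-\Phi\|\le\epsilon_i:=C\sqrt\Lambda\,2^{-i}.$$
If $\epsilon_K>1/40$, then $T\le C\sqrt\Lambda$, and (5) follows from $\|W(\Phi)\|\le\sigma$ and the bound on $\|\eta\|$.

Otherwise let $i_0$ be the first index with $\epsilon_{i_0}\le1/40$, so that $2^{i_0}\le C\sqrt\Lambda$. Define
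$$w^{i_0}=W(\Phi^{i_0}),\qquad w^i=W(\Phi^i)-W(\Phi^{i-1})\quad(i_0<i\le K).$$
By (6), $|\langle W(\Phi)-\sum_iw^i,\eta\rangle|\le30\sigma\epsilon_K\|\eta\|\le CR\Lambda\sigma$. We now fix $i$ and bound $\langle w^i,\eta\rangle$.

**Step 3: labels.** Put $Q_t=Q_t^i$ and $Q_t'=Q_t^{\max(i-1,i_0)}$. Assign round $t$ to the group $g_t=(j_t,Q_t,Q_t')$, and let $v_t=v^{Q_t}(\bar x_t)$. Run Lemma 9 separately within each group to obtain $\Sigma_t$.

Let $\zeta=\theta\Lambda^{-3/2}$, where $\theta\in(0,1)$ is a constant chosen in Step 5. Rounding $\Sigma_t^{-1/2}v_t$ to a nearest point $u_t\in\zeta\mathbb Z^p$ gives
$$v_t=\Sigma_t^{1/2}(u_t+\zeta r_t),\qquad r_t\in[-1,1]^p.$$
The label is $a_t=(g_t,\Sigma_t,u_t)$. Both $a_t$ and $r_t$ are determined before $c_t$ is drawn.

At most $CS4^{i\alpha}N_T\Lambda$ groups occur. Each uses at most $C\Lambda^2$ matrices and $(C/\zeta)^p$ values of $u_t$. So the labelling has size
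$$M\le CS\,4^{i\alpha}N_T\,\Lambda^{3+3p/2}.$$

We also need to bound the set of possible labels. The position of $\bar x_t$ relative to $Q_t$, rescaled to the unit cube, lies in $T^{-2}\mathbb Z^{d_x}$. Thus the entries of all possible $v_t$ are bounded rationals with a common denominator at most $T^C$. By Lemma 9(iii), $\Sigma_t$ lies in a fixed set of at most $T^C$ matrices. There are also at most $T^C$ possible groups. Hence $\log|\mathcal A|\le C\Lambda$.

**Step 4: the ellipsoids are controlled by the data.** For a group $g=(j,Q,Q')$, let $U_g(c)$ and $D_g(c)$ be the maps $\mathbb R^p\to\mathcal H$ with columns $\phi(x_l^Q,c)$ and $e^{Q'}(x_l^Q,c)$ respectively. Write $U_t=U_{g_t}(c_t)$ and $D_t=D_{g_t}(c_t)$.

The rows of $\Phi^i$ are $U_tv_t$. Interpolation on $Q$ reproduces the polynomial $\phi^{Q'}(\cdot,c)$, so for $i>i_0$ the rows of $\Phi^i-\Phi^{i-1}$ are $D_tv_t$. For $i=i_0$ we have $D_t=0$. For every group that occurs and every $c$, we have $\|U_g(c)\|^2\le p$ and, by Lemma 7, $\|D_g(c)\|^2\le C\lambda4^{-i}$.

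Let $F$ stand for $U$ or $D$, and let $b$ be the corresponding bound on the squared norm. Put
$$Y_F=\sum_tF_t\Sigma_tF_t^\top,\qquad Z_F=\sum_tF_tv_tv_t^\top F_t^\top.$$
Take conditional means just before each context is drawn. All rounds in a group have the same context law, so the sum of the conditional means for $Y_F$ is
$$\bar Y_F=\sum_{g=(j,Q,Q')}\int F_g(c)\Big(\sum_{t:\,g_t=g}\Sigma_t\Big)F_g(c)^\top\,\mathcal P_j(dc).$$
The same formula gives $\bar Z_F$, with $v_tv_t^\top$ in place of $\Sigma_t$. Lemma 9(ii) therefore implies $\bar Y_F\preceq C\Lambda^2\bar Z_F+bI$. Applying Lemma 8 to both sums yields
$$Y_F\preceq C\Lambda^2Z_F+Cb\Lambda^3I.$$
Step 2 gives $Z_U\preceq2A$ and $Z_D\preceq9\epsilon_i^2A$. Since $A\succeq\lambda I\succeq I$, we obtain
$$Y_U\preceq C\Lambda^3A,\qquad Y_D\preceq C\Lambda^34^{-i}A.\tag{7}$$
The constants in (7) do not depend on $\theta$.

**Step 5: analytic continuation.** For $\rho\in\mathbb D$, put $v_t(\rho)=\Sigma_t^{1/2}(u_t+\zeta\rho_t)$. Let $\Psi(\rho)$ and $\Delta(\rho)$ have rows $U_tv_t(\rho)$ and $D_tv_t(\rho)$. Since $\|\rho_t-r_t\|\le7\sqrt p$, Cauchy–Schwarz and (7) give
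$$|\Psi(\rho)-\Psi(r)|_A\le C\theta,\qquad|\Delta(\rho)-\Delta(r)|_A\le C\theta2^{-i}.$$
Choose $\theta$ so that $C\theta\le1/40$. Then $\Psi(\rho)$ and $\Psi(\rho)-\Delta(\rho)$ stay within $3/40$ of $\Phi$, and $|\Delta(\rho)|_A\le C\sqrt\Lambda\,2^{-i}$.

Define
$$G(\rho)=\begin{cases}W(\Psi(\rho)),&i=i_0,\\ W(\Psi(\rho))-W(\Psi(\rho)-\Delta(\rho)),&i>i_0.\end{cases}$$
This rational map depends only on the list $(a_t,c_t)_t$, and it has the symmetry required by Lemma 11. For lists on which the formula is not defined and bounded throughout $\mathbb D$, set $G=0$.

On the event (7), Step 1 shows that no such replacement occurs. On that event $G(r)=w^i$ and
$$\|G\|_\infty\le C\sigma\sqrt\Lambda\,2^{-i}.$$
For $i>i_0$ this follows from (6), and for $i=i_0$ it follows from $2^{i_0}\le C\sqrt\Lambda$. Lemma 11 now gives
$$|\langle w^i,\eta\rangle|\le CR\sigma\,2^{-i(1-\alpha)}\sqrt{SN_T}\,\Lambda^\kappa,\qquad\kappa=5(p+2)/4.$$
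Since $\alpha<1$, summing over $i$ proves (5). ∎

### B.3 Proof of Theorem 2

From here on, constants may depend on $d_c$.

The Matérn spectral measure has finite moments of every order below $2\nu$. As $\nu>1$, the maps $z\mapsto\phi(z)$ and $z\mapsto\partial_l\phi(z)$, for $1\le l\le d$, are Hölder continuous into $\mathcal H$. Their norms are $1$ and $L$. Their images therefore have a fixed net of size $T^C$ that contains, for each $\ell$ in the images, an $\ell'$ with $\|\ell-\ell'\|\le\|\ell\|/T$.

Apply (5) to every point of the net. We have $\|A_t^{-1/2}\ell\|\ge\|\ell\|/\sqrt{2T}$ and $\|A_t^{-1}\Phi_t^\top\eta\|\le\|\eta\|$. Hence
$$\|A_t^{-1/2}\ell'\|\le2\|A_t^{-1/2}\ell\|,\qquad|\langle\ell-\ell',A_t^{-1}\Phi_t^\top\eta\rangle|\le CR\sqrt\Lambda\,\|A_t^{-1/2}\ell\|.$$
So the bound of Theorem 1 holds for all these $\ell$ simultaneously, with a larger $C$.

Taking $\ell=\phi(z)$ proves (i). Taking $\ell=\partial_l\phi(z)$ gives $\|\nabla(\mu_t-f)\|\le\sqrt dL\beta/\sqrt\lambda$. Finally, $f$ is $LB$-Lipschitz with $B\le\beta/\sqrt\lambda$, and $\sigma_t$ is $L/\sqrt\lambda$-Lipschitz by the triangle inequality. This proves (ii). ∎

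### B.4 Proofs of the regret bounds

Events of probability $O(1/T)$ contribute $O(B)$ to the expected regret, so we work on the event of Theorem 2. Let $x_t^*$ be an optimal action in round $t$. Since $\sigma_t\le1$, every run satisfies
$$\sum_t\sigma_{t-1}(z_t)^2\le2\sum_t\log\big(1+\sigma_{t-1}(z_t)^2\big)\le2\gamma_T.\tag{8}$$

*Proof of Corollary 3.* We follow Theorem 4 of Micheli et al. Using $f\le\mathrm{UCB}_t$, rule (1), and the Wasserstein bound twice,
$$\begin{aligned}\mathbb E_{\mathcal P_t^*}f(x_t^*,\cdot)&\le\mathbb E_{\hat{\mathcal P}_t}\mathrm{UCB}_t(x_t,\cdot)-\varepsilon_tL_t(x_t)+2\varepsilon_tL_t(x_t^*)\\&\le\mathbb E_{\mathcal P_t^*}\mathrm{UCB}_t(x_t,\cdot)+2\varepsilon_tL_t(x_t^*).\end{aligned}$$
Now use $\mathrm{UCB}_t\le f+2\beta\sigma_{t-1}$ and Theorem 2(ii). Sum over $t$, take expectations, and apply Cauchy–Schwarz with (8). ∎

*Proof of Corollary 4.* Let $\mathcal P$ be the context law and put $n=t-1\ge1$. Hoeffding's inequality on a net of $\mathcal X$ gives
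$$\sup_x|(\mathbb E_{\mathcal P}-\mathbb E_{\hat{\mathcal P}_t})f(x,\cdot)|\le CB\sqrt{\Lambda/n}$$
for all $t$, with probability at least $1-1/T$. By (1) and the confidence band, the regret of round $t$ is then at most
$$CB\sqrt{\Lambda/n}+2\beta\,\mathbb E_{\hat{\mathcal P}_t}\sigma_n(x_t,\cdot)+\varepsilon_tL_t(x_t^*).$$

To bound the middle term, interpolate in the context on dyadic cubes of side $h\asymp n^{-1/(2\nu+d_c)}$. Lemma 7, with the roles of $x$ and $c$ exchanged, gives $\|\phi(x,c)-U(x)v(c)\|\le Ch^\nu$. Here $\|v(c)\|\le C$, and $U(x)$ has at most $Ch^{-d_c}$ columns, each of norm one.

Thus $\sigma_n(x,c)$ is within $Ch^\nu/\sqrt\lambda$ of $(v(c)^\top Mv(c))^{1/2}$, where $M=U(x)^\top A_n^{-1}U(x)$ is positive and $\operatorname{tr}M\le Ch^{-d_c}/\lambda$. With probability at least $1-1/T$, Lemma 8 gives, for all $t$,
$$\mathbb E_{\hat{\mathcal P}_t}vv^\top\preceq2\,\mathbb E_{\mathcal P}vv^\top+C\Lambda I/n.$$
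Taking the trace against $M$ yields, for every $x$,
$$\mathbb E_{\hat{\mathcal P}_t}\sigma_n(x,\cdot)^2\le8\,\mathbb E_{\mathcal P}\sigma_n(x,\cdot)^2+C\Lambda n^{\alpha_{d_c}-1}/\lambda.$$
The last terms sum to at most $C\Lambda T^{\alpha_{d_c}}/\lambda\le C\Lambda(T/\lambda)^{\alpha_d}$. Cauchy–Schwarz and (8) give (4). For the stated $\lambda$ we have $N_T=\lambda$, so $\beta=\tilde O(\sqrt\lambda)$ and the displayed rate follows. ∎

## C PROOF OF THE LOWER BOUND

**The design.** Single out one coordinate of $z$ and write it last. Write $\xi\in[0,1]^{d-1}$ for the other coordinates. Take an even number $N\le T/2$ of distinct sites $\xi$ in $h\mathbb Z^{d-1}$, with $h\le1$, and arrange them in pairs. Put $n=\lfloor T/(2N)\rfloor$ and $\tau=\theta\sqrt{\lambda/T}$, where $0<\theta\le1/2$.

1. Sample $(\xi,\frac12-\tau)$ exactly $n$ times for every site $\xi$.
2. In pair $i$, take the site $\xi$ with the larger sample mean and sample $(\xi,\frac12+\tau)$ exactly $m_i$ times. The numbers $m_i\ge n$ are fixed in advance and sum to $T-Nn$.

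Reflecting the chosen coordinate about $1/2$ is an isometry of $\mathcal H$, so even and odd functions are orthogonal.

**Lemma 12.** *Let $f=0$ and let the noise be i.i.d. $\mathcal N(0,R^2)$. For every $\theta_0>0$ there are $\theta,C_1,C$, depending only on $\theta_0,\nu,s_0,d$, with the following property. Suppose $nh^{2\nu}\ge C_1\lambda$. Let $\ell\in\mathcal H$ be odd, with $\|\ell\|\le4$ and*
$$b(\xi):=\langle\ell,\phi(\xi,\tfrac12+\tau)\rangle\ge\theta_0\tau$$
*at every site. Then $|\langle\ell,\mu_T\rangle|\ge C^{-1}R\sqrt{N/\lambda}$ with probability at least $1-C/N$.*

*Proof.* Split the rows of $\Phi=\Phi_T$ into even and odd parts, $\Phi=\Phi_e+\Phi_o$. Then
$$\Phi\Phi^\top=\Phi_e\Phi_e^\top+\Phi_o\Phi_o^\top,\qquad\|\Phi_o\|\le L\tau\sqrt T=L\theta\sqrt\lambda.$$
Also $b(\xi)\le4L\tau$.

Let $\Pi_1$ project $\mathbb R^T$ onto the vectors that are constant on each site. Let $\Pi_2$ project onto the vectors that are constant on each site within each batch.

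The even part of a row depends only on its site. The Gram matrix of these $N$ even parts has entries
$$\int e^{-s\|\xi-\xi'\|^2}\,\frac{1+e^{-4s\tau^2}}2\,\varpi(ds).$$
Each Gaussian matrix in this mixture is positive semidefinite. For $s\ge C/h^2$ it is at least $I/2$, by diagonal dominance. So the Gram matrix is at least $C^{-1}h^{2\nu}I$.

It follows that $\Phi_e\Phi_e^\top$ has the same range as $\Pi_1$, and that its nonzero eigenvalues are at least $C^{-1}nh^{2\nu}$. The resolvent identity then gives
$$\|\lambda(\lambda I+\Phi\Phi^\top)^{-1}-(I-\Pi_1)\|\le L^2\theta^2+C/C_1.$$

Since $\ell$ is odd, $\langle\ell,\mu_T\rangle=\langle\Phi_o\ell,(\lambda I+\Phi\Phi^\top)^{-1}\eta\rangle$. The vector $\Phi_o\ell$ lies in the range of $\Pi_2$, and $\Pi_2$ commutes with both $\Phi\Phi^\top$ and $\Pi_1$. With $Z=\langle\Phi_o\ell,(I-\Pi_1)\eta\rangle$, we obtain
$$|\lambda\langle\ell,\mu_T\rangle-Z|\le4L\theta\sqrt\lambda\,(L^2\theta^2+C/C_1)\,\|\Pi_2\eta\|.\tag{9}$$
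The blocks of rounds that define $\Pi_2$ are deterministic, so $\|\Pi_2\eta\|^2\sim R^2\chi^2_{3N/2}$. Thus $\|\Pi_2\eta\|\le2R\sqrt N$ with probability at least $1-C/N$.

Losing sites contribute nothing to $Z$. Let $\xi_i$ be the winner of pair $i$, with batch means $\bar\eta_{i,1}$ and $\bar\eta_{i,2}$. Then
$$Z=\sum_{i=1}^{N/2}b(\xi_i)\,\frac{2nm_i}{n+m_i}\,(\bar\eta_{i,2}-\bar\eta_{i,1}).$$
The summands are independent, and $n\le2nm_i/(n+m_i)\le2n$. The variable $\bar\eta_{i,1}$ is the maximum of two i.i.d. $\mathcal N(0,R^2/n)$ variables. It has mean $R/\sqrt{\pi n}$ and is independent of which site wins. The variable $\bar\eta_{i,2}$ is centered and independent of the first batch.

So each summand has mean at most $-\theta_0\tau R\sqrt{n/\pi}$ and variance at most $C\tau^2R^2n$. Since $n\ge T/(4N)$, Chebyshev's inequality gives
$$Z\le-\frac{\theta_0\theta}{8\sqrt\pi}R\sqrt{\lambda N}$$
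with probability at least $1-C/N$. Choose $\theta$ small and $C_1$ large, so that the right side of (9) is at most half of this magnitude. ∎

*Proof of Theorem 5.* Put $\ell_\xi=\phi(\xi,1)-\phi(\xi,0)$, which is odd and has norm at most $2$. By (2),
$$\langle\ell_0,\phi(\xi,\tfrac12+\tau)\rangle=\int2\sinh(s\tau)\,e^{-s(\|\xi\|^2+1/4+\tau^2)}\varpi(ds)\ge2\tau\int se^{-sd}\,\varpi(ds).\tag{10}$$

(a) Single out the last context coordinate, and let $h=(J\lambda/T)^{1/(2\nu+d_x)}$. The restriction on $J$ is equivalent to $J\le h^{-(d_c-1)}$. So we can choose $J$ grid values for the other context coordinates.

Choose also $2\lfloor\theta_1h^{-d_x}\rfloor$ grid actions, for a small constant $\theta_1$. Take all combinations as sites, and pair sites that have the same context coordinates. The context sequence is then deterministic and takes $2J$ values.

Since $h\le(\lambda/T)^{1/(2\nu+d-1)}$, for large $T/\lambda$ we have $N\asymp Jh^{-d_x}=N_*$. Moreover $Th^{2\nu}=\lambda Jh^{-d_x}$, so $nh^{2\nu}\ge\lambda/(8\theta_1)$. For small $\theta_1$, (10) shows that Lemma 12 applies with $\ell=\ell_0$.

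(b) Single out an action coordinate and hold the context at $0$. Let $h=(\lambda/T)^{1/(2\nu+d_x-1)}$, and take $N=2\lfloor\theta_1h^{-(d_x-1)}\rfloor$ grid sites in the other action coordinates. Again $N\asymp N_*$ and $nh^{2\nu}\ge\lambda/(8\theta_1)$.

Use $\ell=\ell_0-\ell_e$, where $e$ is a unit coordinate vector of the context. This inserts the factor $1-e^{-s}$ into both integrals in (10), so Lemma 12 applies.

In both cases, $\langle\ell,\mu_T\rangle$ is a sum of at most two differences of $\mu_T$. Each difference is taken between points with the same action and with contexts at distance one. Hence
$$|\langle\ell,\mu_T\rangle|\le2\,\mathrm{Lip}_c(\mu_T),\qquad|\langle\ell,\mu_T\rangle|\le4\sup_{z\in\mathcal X\times\mathcal C}|\mu_T(z)|.$$
Together with $\sigma_T\le\lambda^{-1/2}$, this proves both claims. ∎
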